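# Collapsing the Rashomon Set: Agreement and Group-Wise Optimality in Any Outcome Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is free of meaningful multiplicity if no benchmark model serves any group better. Such predictors can still disagree, and averaging them can destroy their value for downstream decisions. We show that both kinds of multiplicity can be removed together. Fix $N$ challenges, each pairing a decision problem, possibly restricted to a group, with a benchmark policy. Outcomes may be vectors of any dimension in a set of diameter one, and utilities are affine in the outcome with bounded slopes. We construct a model class and a penalized squared loss such that, on every distribution, *all* near-minimizers are within $\rho$ of each other in mean square and within $\varepsilon$ of every benchmark. Analysts who share no data or randomness can attain both guarantees from $O(\log N/(\varepsilon^2\rho^4))$ samples with a randomized predictor, which is optimal in $N$ and $\varepsilon$. A further $\tilde O(\log N/(\varepsilon^4\rho))$ samples give a deterministic predictor. Neither bound depends on the dimension. This learner is not computationally efficient. A second algorithm, efficient for each fixed $\rho$, guarantees agreement under retraining. With suitable challenges, post-processing recovers the fairness-accuracy frontier of any finite classifier class over overlapping groups.

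## 1 Introduction

Model multiplicity raises two complaints (Black et al., 2022). A group may object that another available model would have served it better. An individual may object that an equally good model would have given her a different prediction.

Anonymous (2027) addresses the first complaint, calling it *meaningful* multiplicity. That paper boosts out of the hypothesis class to a predictor that no model in the class beats on any group. It also argues for learning such a predictor first and deriving decisions from it afterwards. The second complaint survives, because the boosted predictors have a Rashomon set of their own.

We ask whether the class can be chosen so that this set shrinks to nearly a single predictor, which remains good for every group and every downstream decision. The two demands pull apart. Optimality comes from closing a class under patches that correct its errors. Uniqueness comes from closing it under averaging. Averaging creates errors that need patching, and patching creates disagreements that need averaging. A class closed under both contains compositions of unbounded depth, and there is no evident reason for it to be learnable.

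We show that it is learnable if the patches are chosen correctly. *For every finite family of challenges with bounded slopes, there is one polynomially learnable objective whose near-minimizers all agree and all meet every challenge.* The guarantee covers the whole Rashomon set, so it also binds an analyst who cherry-picks within it. It holds for multiclass, vector and distributional forecasts, with arbitrarily overlapping groups.

The result has limits. We have no efficient algorithm for minimizing the objective, and the exponent of $\rho$ may not be tight. Our predictors need not be calibrated. Finally, it is the forecasts that agree: a hard decision can still flip near a decision boundary.

### 1.1 Technical Overview

**Challenges Are Convex.** Suppose a challenger proposes a policy. Its shortfall, computed as if our forecast were true, is a convex function of that forecast. The usual boosting patch is a subgradient step on this function. We use the proximal step instead and call it a *concession*. A concession never increases the distance between two forecasts.

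**Non-Expansive Ensembles Generalize.** We close a starting predictor under averaging and under lists of concessions, and penalize average depth. The objective is strongly convex, so its near-minimizers cluster around one center. Averaging does not increase Gaussian width, and neither does a fixed non-expansive map. Complexity therefore grows only additively with depth, and the penalty controls it. Nothing here uses the ordering of the real line.

**Repair Cannot Escape.** Exact best responses are discontinuous, so we finish with ordinary patches. Every sequence of patches is closely tracked by the corresponding concessions. If the patches improved the loss while moving far from the center, the tracking ensemble would beat the optimum.

**Pipelines and Fairness.** Section 5 takes the runs of an arbitrary training pipeline as the challengers. Section 6 takes the Lagrangians of fairness constraints as the decision problems.

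### 1.2 Related Work

**Multiplicity and Agreement.** The closest work on agreement is Eaton et al. (2026). They bound the disagreement of independently trained stacked models, boosted models, trees and networks that optimize one strongly convex loss. We borrow their midpoint argument and, in Section 5, their doubling argument. Their guarantees do not cover groups or other decision problems, and Lemma 3.2 shows that convexity alone does not supply such guarantees. Long et al. (2023) use ensembling to reduce the arbitrariness of fair models, and Chou et al. (2026) study cherry-picking.

**Reconciliation and Replicability.** Reconciliation (Roth et al., 2023; Du et al., 2025) requires access to the other party's model. Replicability (Impagliazzo et al., 2022) requires a shared seed, and Hopkins et al. (2025) show that even approximate agreement of hard classifiers needs one. We require neither.

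**Multicalibration and Omniprediction.** Meeting every challenge is omniprediction (Gopalan et al., 2022) with feature-dependent losses; see also Balakrishnan et al. (2025). Optimal rates are known for binary outcomes (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026), and Hu et al. (2026) treat multiclass outcomes. Those guarantees do not bound the distance between two valid predictors.

Our repair loop is that of Hébert-Johnson et al. (2018). Our tests are one-sided versions of those of Gopalan et al. (2023), like the omnigap of Hu et al. (2025). The observation that near-minimizers over a class closed under patches pass the corresponding tests is due to Błasiok et al. (2023; 2024), whose classes are not convex. Our layer-by-layer complexity bound is in the spirit of Maurer (2016) and Golowich et al. (2018).

## 2 Meaningful Multiplicity for Decisions

Let $\mathcal Y\subset\mathbb R^m$ be compact and convex, with Euclidean diameter at most one. Examples are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For predictors $f,f':\mathcal X\to\mathcal Y$, write
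$$L(f)=\mathbb E|f(x)-y|^2,\qquad \|f-f'\|^2=\mathbb E|f(x)-f'(x)|^2 .$$
The second quantity is their *disagreement*.

Binary prediction has $\mathcal Y=[0,1]$. With $K$ labels, encode label $j$ as $e_j/\sqrt2$. To forecast the distribution of $z\in\{0,1/m,\dots,1\}$, encode it as $(\mathbb 1[z\ge i/m]/\sqrt m)_{i\le m}$. In both cases $\mathcal Y$ is the convex hull of the codes.

**Definition 2.1 (Challenges).** A *decision problem* is a utility
$$u(x,a,y)=t(x,a)+\langle s(x,a),y\rangle$$
on an arbitrary action set, with $|s(x,a)-s(x,a')|\le1$ for all $x,a,a'$. It comes with a fixed best response $b_u(x,v)\in\arg\max_a u(x,a,v)$. A *challenge* is a pair $(u,c)$, where $c$ is a possibly randomized policy. We write $u(x,c,y)$ and $s(x,c)$ for averages over its action at $x$.

**Definition 2.2 (Meaningful Multiplicity).** The *advantage* of a challenge over $f$ is
$$\mathrm{Adv}(f;u,c)=\mathbb E\big[u(x,c,y)-u(x,b_u(x,f(x)),y)\big].$$
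We say that $f$ has *no $\varepsilon$-meaningful multiplicity* for a family $\mathcal T$ of challenges if every advantage is at most $\varepsilon$.

Take $u=g(x)(\langle a,y\rangle-|a|^2/2)$ with actions $a\in\mathcal Y$, and let $c=h$ be a competing model. The advantage is $\frac12\mathbb E[g(|f-y|^2-|h-y|^2)]$. This is the notion of Anonymous (2027), weighted by group mass. Up to constant scaling, the definition also covers group-wise misclassification and Lipschitz utilities of a real outcome. Arbitrary $[0,1]$-valued utilities on $K$ labels require scaling by $\sqrt{2K}$.

Each challenge has a *shortfall* and a *test*:
$$r(x,v)=\max_a u(x,a,v)-u(x,c,v),\qquad \phi(x,v)=s(x,c)-s(x,b_u(x,v)).$$
The *violation* of a test is $\mathrm{viol}(f,\phi)=\mathbb E\langle\phi(x,f(x)),y-f(x)\rangle$.

**Lemma 2.3.** *The shortfall is nonnegative and convex in $v$, with subgradient $-\phi(x,v)$ of norm at most one. Moreover, $\mathrm{Adv}(f;u,c)\le\mathrm{viol}(f,\phi)$.*

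For scalar squared error, the violation is $\mathbb E[gh(y-f)]-\mathbb E[gf(y-f)]$. These are the multiaccuracy and self-orthogonality terms of Anonymous (2027, Theorem 5.3). We need only an upper bound on their difference.

## 3 Neither Calibration nor Averaging Suffices

Each standard remedy solves half of the problem. Multicalibration leaves room for disagreement.

**Lemma 3.1.** *There is a distribution with features in $\{0,1\}^3$ on which two predictors are exactly calibrated on every group $\{x_j=a\}$, have equal squared error, and have disagreement $1/8$.*

Convexity gives a unique minimizer, but that minimizer can discard information that decisions need.

**Lemma 3.2.** *There are a distribution, two calibrated predictors $h_1,h_2$ and a decision problem with the following property. Best responding to either predictor earns $1/42$. Every rule that sees only the least-squares predictor in their convex hull earns at most zero.*

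## 4 Resolving Multiplicity via Non-Expansive Ensembles

Fix a family $\mathcal T$ of $N\ge2$ challenges, targets $\varepsilon,\rho\in(0,1]$, and a starting predictor $f_0$, for instance a constant. Set
$$\alpha=\frac1{\lceil 6/\varepsilon\rceil},\qquad \lambda=\frac\rho{100},\qquad \eta=\alpha\lambda,\qquad \ell=\frac1{\alpha^2}.$$

### 4.1 A Class Whose Rashomon Set Collapses

Each challenge defines a *patch* $P$ and a *concession* $Q$:
$$Pf(x)=\Pi_{\mathcal Y}\big(f(x)+\eta\,\phi(x,f(x))\big),\qquad 
Qf(x)=\arg\min_{v\in\mathcal Y}\Big\{\tfrac12|v-f(x)|^2+\eta\, r(x,v)\Big\}.$$
Here $\Pi_{\mathcal Y}$ is Euclidean projection, and $Q$ is the proximal map of Moreau (1965).

**Lemma 4.1.** *For every challenge, all predictors $f,f'$ and all $x$:*

1. $L(Pf)\le L(f)-2\eta\,\mathrm{viol}(f,\phi)+\eta^2$.
2. $|Qf(x)-Qf'(x)|\le|f(x)-f'(x)|$.
3. $|Pf(x)-Qf'(x)|^2\le|f(x)-f'(x)|^2+\eta^2$.

**Definition 4.2 (Ensembles and Models).** A *list* is a composition of between one and $\ell$ concessions. The set $\mathcal E$ of *ensembles* is the smallest set of pairs $(f,w)$ that

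- contains $(f_0,0)$;
- contains $(Tf,w+1)$ whenever it contains $(f,w)$ and $T$ is a list;
- is closed under finite convex combinations of pairs.

Thus $w$ is an average depth. A *model* is an ensemble followed by $J\ge0$ patches. If its final predictor is $f$, its objective is
$$\Psi=L(f)+\lambda w+3\eta\alpha J.$$
The Rashomon set $\mathcal R_\tau$ consists of the models whose objective is within $\tau$ of the infimum over all models.

Neither the class nor the penalty depends on $\mathcal D$.

**Theorem 4.3 (Collapse of the Rashomon Set).** *For every distribution $\mathcal D$ there is a predictor $f^\circ$ such that, for every $\tau\ge0$, every model $f\in\mathcal R_\tau$ satisfies*
$$\|f-f^\circ\|^2\le 2\tau+4\lambda,\qquad \max_{(u,c)\in\mathcal T}\mathrm{Adv}(f;u,c)\le2\alpha+\frac{\tau}{2\eta}.$$
*In particular, let $\tau\le\alpha^2\lambda=\Theta(\varepsilon^2\rho)$. Then any two models in $\mathcal R_\tau$ have disagreement at most $\rho$, and none has $\varepsilon$-meaningful multiplicity.*

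We call $f^\circ$ the *center*. It does not depend on a sample, a seed or an ordering of the challenges.

### 4.2 Learning from Samples

Let $\Psi^*$ be the infimum of $\Psi$ over ensembles. The empirical objective replaces $L$ by its sample average. Throughout, $\delta\in(0,1/4]$, and $\tilde O$ hides logarithms of $1/\varepsilon$ and $1/\rho$.

**Theorem 4.4 (Generalization).** *There is an absolute constant $C$ for which the following holds. Draw*
$$n\ge C\,\frac{\log(N/\delta)}{\varepsilon^2\rho^4}$$
*examples, and let an adversary replace up to $\lambda n$ of them. With probability at least $1-\delta$, every ensemble whose empirical objective is within $\lambda$ of the empirical infimum over $\mathcal E$ has $\Psi\le\Psi^*+4\lambda$.*

An analyst may choose any such ensemble and then repair it on fresh, uncorrupted data. For a randomized predictor, advantages and squared distances are averaged over its coins. Its own randomness therefore counts as disagreement.

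**Theorem 4.5 (Learning Without Multiplicity).** *Given any ensemble with $\Psi\le\Psi^*+4\lambda$, one can compute*

1. *a deterministic predictor from $\tilde O(\log(N/\delta)/(\varepsilon^4\rho))$ fresh examples, or*
2. *a randomized predictor from $O(\log(N/\delta)/\varepsilon^2)$ fresh examples,*

*that with probability at least $1-\delta$ has no $\varepsilon$-meaningful multiplicity and satisfies $\|f-f^\circ\|^2\le\rho/4$.*

Any two successful analysts therefore have disagreement at most $\rho$. Competing with $N$ classifiers already takes $\Omega(\log N/\varepsilon^2)$ examples in the worst case (Anthony and Bartlett, 1999, Chapter 5). For fixed $\rho$, agreement thus costs the randomized learner only a constant factor, in every dimension.

## 5 Resolving Multiplicity for Arbitrary Pipelines

A practitioner may have a training pipeline rather than a benchmark class. Its disagreement under retraining can be removed at almost no cost in any specified decision problem. Write $V_u(f)=\mathbb E\,u(x,b_u(x,f(x)),y)$.

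**Theorem 5.1.** *Let $\mathcal U$ be a family of $N\ge2$ decision problems. Let $F_1,F_2,\ldots:\mathcal X\to\mathcal Y$ be the outputs of independent runs of any learning algorithm. Each of the following is achieved by a learner whose output is a deterministic predictor $f$, and whose independent runs satisfy $\mathbb E\|f-f'\|^2\le\rho$.*

1. *It uses $B=O(\log N/(\varepsilon\rho)^2)$ runs and $\tilde O\big((\varepsilon^{-2}\rho^{-4}+\varepsilon^{-4}\rho^{-1})\log(N/\delta)\big)$ further examples. With probability at least $1-\delta$,*
$$V_u(f)\ge\frac1B\sum_{i\le B}V_u(F_i)-\varepsilon\qquad\text{for all }u\in\mathcal U.$$
2. *It uses $2^{O(1/\rho)}$ runs and $2^{O(1/\rho)}\tilde O(\varepsilon^{-4}\log(N/\delta))$ further examples. With probability at least $1-\delta$, $V_u(f)\ge V_u(F_1)-\varepsilon$ for all $u\in\mathcal U$. Its running time is $2^{O(1/\rho)}\mathrm{poly}(N,m,1/\varepsilon,\log(1/\delta))$, given routines for the pipeline, its predictors, the slopes, the best responses and $\Pi_{\mathcal Y}$.*

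The second learner builds a sequence of predictors, each starting from the average of two independent copies of the previous one. It outputs their running average. Each new predictor is repaired so that moving the running average toward it harms no decision problem by much.

Taking the pipeline to be the repair loop of Appendix D gives, for fixed $\rho$, an efficient learner that meets every challenge and agrees with itself. This guarantee concerns faithful runs of the algorithm, whereas Theorem 4.3 concerns the whole Rashomon set.

## 6 Consequences for Constraint-Based Fairness

Anonymous (2027) obtains fair classifiers by post-processing a multicalibrated predictor, following Globus-Harris et al. (2023). Our predictors support the same conclusion. The argument is Lagrangian, as in Agarwal et al. (2018); see also Hu et al. (2023).

Suppose there are $K$ labels, a finite class $\mathcal C$ of classifiers, and a family $\mathcal G$ of $k$ possibly overlapping groups that includes $\mathcal X$. The group confusion matrices of a classifier are
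$$\Theta_{g,a,j}(c)=\Pr[g(x)=1,\ c(x)=a,\ \text{label}=j].$$
For weights $\theta\in\mathbb R^{kK^2}$, let $U_\theta(x,a,j)=\sum_g\theta_{g,a,j}\,g(x)$. Let $\mathcal N$ consist of the averages of $d=\lceil\varepsilon^{-2}\rceil$ signed standard basis vectors. Define
$$\mathcal T_{\rm fair}=\{(U_\theta/\sqrt2,\ c):\theta\in\mathcal N,\ c\in\mathcal C\},$$
with ties broken by smallest index. Then $\log|\mathcal T_{\rm fair}|\le\log|\mathcal C|+d\log(2kK^2)$. The best responses to a predictor $f$ depend only on $f(x)$ and group memberships.

**Theorem 6.1.** *$\mathcal T_{\rm fair}$ satisfies Definition 2.1. If $f$ has no $\varepsilon$-meaningful multiplicity for it, then for every $c\in\Delta\mathcal C$ some mixture $\bar b$ of these best responses satisfies $\|\Theta(\bar b)-\Theta(c)\|_\infty\le4\varepsilon$.*

**Corollary 6.2.** *For binary labels, $\bar b$ matches the error of $c$ within $8\varepsilon$. It simultaneously matches the false positive, false negative, error and statistical parity metrics of Anonymous (2027, Definition 6.1) within $16\varepsilon$.*

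By Section 4, independent analysts can agree on one score whose post-processings reach the entire frontier of $\Delta\mathcal C$, up to these errors. The sample cost is logarithmic in the numbers of groups, labels and classifiers. Choosing a mixture for a given fairness constraint uses labeled data but no further search of $\mathcal C$.

## A Formal Preliminaries

All functions are assumed measurable and all utilities bounded. By Lemma 4.1(2), ensembles with rational mixing weights are uniformly dense in $\mathcal E$, so the suprema below may be taken over countable sets.

Since $\mathcal Y$ has diameter at most one, the loss lies in $[0,1]$ and is 2-Lipschitz in the forecast. In particular, $|L(f)-L(f')|\le2\|f-f'\|$. Expanding squares gives, for $\theta\in[0,1]$,
$$L((1-\theta)f+\theta f')=(1-\theta)L(f)+\theta L(f')-\theta(1-\theta)\|f-f'\|^2.\tag{1}$$

Besides symmetrization and the Hoeffding, Azuma and McDiarmid inequalities, we use three standard facts.

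**Fact A.1 (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3).** Let $X,Y$ be almost surely bounded Gaussian processes with $\mathbb EX_t=\mathbb EY_t$ and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$. Then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Fact A.2 (Gaussian concentration and the maximal inequality; Boucheron et al., 2013).** If $Z_1,\dots,Z_M$ are $\sigma$-Lipschitz functions of one standard Gaussian vector, then $\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+\sigma\sqrt{2\log M}$.

**Fact A.3 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** With $M$ experts and gains in $[-1,1]$, exponential weights has regret at most $\sqrt{2n\log M}$ over $n$ rounds.

## B Deferred Proof from Section 2

*Proof of Lemma 2.3.* The shortfall is a maximum of affine functions of $v$, so it is convex. It is nonnegative because a maximum dominates an average. The slope condition gives $|\phi|\le1$. For $v,z\in\mathcal Y$,
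$$r(x,z)\ \ge\ u(x,b_u(x,v),z)-u(x,c,z)\ =\ r(x,v)-\langle\phi(x,v),z-v\rangle.\tag{2}$$
This is the subgradient inequality. Its equality part, with $v=f(x)$ and $z=y$, gives $\mathrm{Adv}=\mathrm{viol}-\mathbb E\,r(x,f(x))\le\mathrm{viol}$. ∎

## C Deferred Proofs from Section 3

*Proof of Lemma 3.1.* Let $x$ be uniform. Put $z_1=x_1\oplus x_2$, $z_2=x_1\oplus x_3$, $y=z_1z_2$ and $f_i=z_i/2$. For each $j$, the bits $z_1,z_2,x_j$ are independent. Hence $\mathbb E[y\mid f_i,x_j]=f_i$. Both losses equal $1/8$. The predictors differ by $1/2$ with probability $1/2$ and otherwise agree. ∎

*Proof of Lemma 3.2.* Use the following four feature values.

| Feature | Mass | $\Pr[y=1]$ | $h_1$ | $h_2$ |
|---|---|---|---|---|
| 1 | $1/7$ | $1$ | $1$ | $1/2$ |
| 2 | $1/7$ | $1$ | $1/2$ | $1$ |
| 3 | $1/7$ | $0$ | $1/2$ | $1/2$ |
| 4 | $4/7$ | $3/4$ | $3/4$ | $3/4$ |

Both predictors are calibrated. Let accepting earn $y-5/6$ and rejecting earn zero. Following $h_i$ accepts only feature $i$ and earns $1/42$.

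By symmetry and (1), the least-squares predictor is $(h_1+h_2)/2$. Its level sets are $\{1,2,4\}$ and $\{3\}$, with label means $5/6$ and $0$. Accepting either set earns at most zero. ∎

## D Algorithms and Deferred Proofs from Section 4

The parameters satisfy $\eta\le\alpha$, $\eta^2/\lambda=\lambda/\ell=\eta\alpha$, $\ell\eta=\lambda/\alpha$ and $\ell\eta^2=\lambda^2$.

### D.1 Patches and Concessions

*Proof of Lemma 4.1.* Fix $x$, suppress it, and view $P$ and $Q$ as maps on $\mathcal Y$. By (2), $r$ is 1-Lipschitz, so $Q$ is well defined. Projection does not increase the distance to $z\in\mathcal Y$, so
$$|Pv-z|^2\le|v-z|^2-2\eta\langle\phi(v),z-v\rangle+\eta^2.\tag{3}$$
Taking $z=y$ and averaging proves part 1. This part uses only $|\phi|\le1$.

The function minimized by $Qv'$ is 1-strongly convex. For all $z\in\mathcal Y$, therefore,
$$|Qv'-v'|^2+2\eta\, r(Qv')+|z-Qv'|^2\le|z-v'|^2+2\eta\, r(z).\tag{4}$$
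Take $z=Qv$, and add the same inequality with $v$ and $v'$ exchanged. The result is $|Qv-Qv'|^2\le\langle Qv-Qv',v-v'\rangle$, which proves part 2.

For part 3, apply (3) and (2) with $z=Qv'$, and then (4) with $z=v$:
$$|Pv-Qv'|^2\le|v-Qv'|^2+2\eta\big(r(Qv')-r(v)\big)+\eta^2\le|v-v'|^2+\eta^2.\qquad∎$$

### D.2 The Center

**Lemma D.1.** *There is a predictor $f^\circ$ such that every ensemble satisfies $\|f-f^\circ\|^2\le\Psi(f,w)-\Psi^*$.*

*Proof.* Let two ensembles have objectives $\Psi^*+\Delta$ and $\Psi^*+\Delta'$. Their convex combinations are ensembles, and so have objective at least $\Psi^*$. By (1), for $0<\theta<1$,
$$\|f-f'\|^2\le\frac{\Delta}{\theta}+\frac{\Delta'}{1-\theta}.$$
Hence all minimizing sequences are Cauchy in $L_2$ and share a limit $f^\circ$, which may be taken $\mathcal Y$-valued. Let $f'$ run through a minimizing sequence, and then let $\theta\to1$. ∎

**Lemma D.2 (Repair Cannot Escape).** *Every model, with final predictor $f$ and objective $\Psi$, satisfies*
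$$\tfrac12\|f-f^\circ\|^2\le\Psi-\Psi^*+2\lambda.$$

*Proof.* Replace its $J$ patches by the corresponding concessions. This gives an ensemble $(\tilde f,\ w+\lceil J/\ell\rceil)$. Applying Lemma 4.1(3) $J$ times gives $\|f-\tilde f\|^2\le J\eta^2$. Therefore
$$L(\tilde f)\le L(f)+2\eta\sqrt J\le L(f)+\lambda+J\eta^2/\lambda=L(f)+\lambda+J\eta\alpha.$$
Also $\lambda\lceil J/\ell\rceil\le\lambda+J\eta\alpha$. Lemma D.1 now yields
$$\|\tilde f-f^\circ\|^2\le L(f)+\lambda w+2J\eta\alpha+2\lambda-\Psi^*.$$
Finally, $\frac12\|f-f^\circ\|^2\le\|\tilde f-f^\circ\|^2+J\eta^2$, and $J\eta^2\le J\eta\alpha$. ∎

*Proof of Theorem 4.3.* Ensembles are models, so every member of $\mathcal R_\tau$ has $\Psi\le\Psi^*+\tau$. Lemma D.2 gives the first bound.

Appending a patch gives another model, so it cannot lower the objective by more than $\tau$. By Lemma 4.1(1),
$$2\eta\,\mathrm{viol}(f,\phi)-\eta^2-3\eta\alpha\le\tau.$$
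The second bound follows from $\eta\le\alpha$ and Lemma 2.3.

If $\tau\le\alpha^2\lambda=\alpha\eta$, every advantage is at most $2.5\alpha\le\varepsilon$. Every squared distance to the center is at most $6\lambda$, so every disagreement is at most $24\lambda\le\rho$. ∎

### D.3 Generalization

Fix $x_1,\dots,x_n$, and let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^m$. Put
$$X(f)=\sum_{i=1}^n\langle\xi_i,f(x_i)-f_0(x_i)\rangle,\qquad \gamma=\sqrt{2n\ell\log(N+1)}.$$

**Lemma D.3.** $\mathbb E\sup_{(f,w)\in\mathcal E}\big(X(f)-\gamma w\big)\le\gamma$.

*Proof.* Let $\mathcal E_0=\{(f_0,0)\}$. Let $\mathcal E_{j+1}$ be the convex hull of $\mathcal E_0$ and all pairs $(Tf,w+1)$, where $(f,w)\in\mathcal E_j$ and $T$ is a list. These sets increase, and their union is $\mathcal E$. Define
$$Z_j=\sup_{\mathcal E_j}\big(X(f)-\gamma w\big),\qquad Z_j^T=\sup_{\mathcal E_j}\big(X(Tf)-\gamma w\big).$$
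An affine function has the same supremum over a set and over its convex hull. Hence
$$Z_{j+1}=\max\Big\{0,\ \max_T Z_j^T-\gamma\Big\}.$$

Fix $T$. The processes defining $Z_j^T$ and $Z_j$ have the same means. By Lemma 4.1(2),
$$\sum_i|Tf(x_i)-Tf'(x_i)|^2\le\sum_i|f(x_i)-f'(x_i)|^2.$$
Fact A.1 therefore gives $\mathbb EZ_j^T\le\mathbb EZ_j$.

Each $Z_j^T$ is a $\sqrt n$-Lipschitz function of $(\xi_i)_i$, because $\sum_i|Tf(x_i)-f_0(x_i)|^2\le n$. Counting the zero, the maximum has at most $(N+1)^\ell$ terms. By Fact A.2,
$$\mathbb EZ_{j+1}\le\max\{0,\ \mathbb EZ_j-\gamma\}+\gamma.$$
Since $Z_0=0$, induction gives $\mathbb EZ_j\le\gamma$ for every $j$. Monotone convergence finishes the proof. ∎

*Proof of Theorem 4.4.* Let $\mathcal F$ be the set of predictors of ensembles with $\lambda w\le2$. By Lemma D.3,
$$\mathbb E\sup_{\mathcal F}X\le\gamma(1+2/\lambda)\le3\gamma/\lambda.$$
Let $\hat L$ be the loss on the uncorrupted sample, and let $\zeta_i$ be independent standard Gaussian scalars. Symmetrization, and Jensen's inequality with $\mathbb E|\zeta_i|=\sqrt{2/\pi}$, give
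$$\mathbb E\sup_{\mathcal F}\pm(L-\hat L)\le\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{\mathcal F}\sum_i\zeta_i|f(x_i)-y_i|^2$$
for either sign. The loss is 2-Lipschitz. Conditionally on the sample, Fact A.1 thus bounds the expected supremum on the right by $2\,\mathbb E\sup_{\mathcal F}X\le6\gamma/\lambda$.

By McDiarmid's inequality, with probability at least $1-\delta$,
$$\sup_{\mathcal F}|L-\hat L|\le\frac{16}{\lambda}\sqrt{\frac{2\ell\log(N+1)}n}+\sqrt{\frac{\log(2/\delta)}{2n}}\le\frac\lambda2,$$
provided $C$ is large enough. Corruption changes each empirical loss by at most $\lambda$. The observed loss is therefore within $3\lambda/2$ of $L$ throughout $\mathcal F$.

Comparison with $(f_0,0)$ shows that an empirical near-minimizer has $\lambda w\le1+\lambda\le2$. It also shows that $\Psi^*$ is approached by ensembles with $\lambda w\le1$. The uniform bound applies to both, so the excess objective is at most $\lambda+2(3\lambda/2)=4\lambda$. ∎

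### D.4 Deterministic Repair

**Algorithm 1 (Repair).** The input is a predictor, $N$ tests of norm at most one, and parameters $0<\eta\le\alpha\le1$. Repeat at most $\lceil1/(3\eta\alpha)\rceil$ times:

1. Estimate every violation on a fresh batch of $O(\alpha^{-2}\log(N/(\eta\alpha\delta)))$ examples.
2. If some estimate exceeds $3\alpha$, apply the patch for any such test. Otherwise stop.

Return the current predictor.

**Lemma D.4.** *With probability at least $1-\delta$, every patch lowers $L$ by more than $3\eta\alpha$, and every violation of the output is at most $4\alpha$.*

*Proof.* By Hoeffding's inequality and a union bound, all estimates are accurate to within $\alpha$ with probability at least $1-\delta$. Each patched violation then exceeds $2\alpha$. By Lemma 4.1(1), the loss falls by more than $4\eta\alpha-\eta^2\ge3\eta\alpha$. There are thus fewer than $1/(3\eta\alpha)$ patches, and the algorithm stops with every estimate at most $3\alpha$. ∎

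*Proof of Theorem 4.5(1).* Run Repair from the given ensemble on the tests of $\mathcal T$. It uses $\tilde O(\log(N/\delta)/(\lambda\alpha^4))$ examples. On the event of Lemma D.4, every advantage is at most $4\alpha\le\varepsilon$. Each patch pays for its own penalty, so the resulting model still has $\Psi\le\Psi^*+4\lambda$. Lemma D.2 gives $\|f-f^\circ\|^2\le12\lambda\le\rho/4$. ∎

### D.5 Randomized Repair

*Proof of Theorem 4.5(2).* Add the zero test, whose patch is the identity, to the $N$ tests. Let $\pi$ be a distribution on these tests. Starting from the ensemble's predictor $H_0$, obtain $H_{i+1}$ by patching $H_i$ with an independent draw from $\pi$. Independently draw $J$ with
$$\Pr[J=i]=\frac1{\ell+1}\Big(\frac\ell{\ell+1}\Big)^i,\qquad i\ge0.$$
Set $H^\pi=H_J$. Let $\Gamma(\pi)=\mathbb E\,\mathrm{viol}(H^\pi,\phi)$, where $\phi\sim\pi$ is independent of $H^\pi$.

We have $\mathbb EJ=\ell$ and $\Pr[J>i]=\ell\Pr[J=i]$. Telescoping and Lemma 4.1(1) give
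$$L(H_0)-\mathbb EL(H^\pi)=\sum_{i\ge0}\Pr[J>i]\;\mathbb E\big[L(H_i)-L(H_{i+1})\big]\ge\ell\big(2\eta\Gamma(\pi)-\eta^2\big).$$
Each realization of $H^\pi$ is a model with at most $J$ patches, so its expected patch penalty is at most $3\eta\alpha\ell=3\lambda$. Averaging Lemma D.2 gives
$$\tfrac12\mathbb E\|H^\pi-f^\circ\|^2\le4\lambda+3\lambda+2\lambda-\frac{2\lambda}{\alpha}\Gamma(\pi)+\lambda^2\le2\lambda\Big(5-\frac{\Gamma(\pi)}\alpha\Big).\tag{5}$$
In particular, $\Gamma(\pi)\le5\alpha$ for every $\pi$.

Now run exponential weights over the tests for $n'=O(\log(N/\delta)/\alpha^2)$ rounds. In round $t$, with weights $\pi_t$, draw a copy $H$ of $H^{\pi_t}$ and a fresh example $(x,y)$. Give test $\phi$ the gain
$$\langle\phi(x,H(x)),\,y-H(x)\rangle\in[-1,1].$$
Given the past, this gain has mean $\mathbb E\,\mathrm{viol}(H^{\pi_t},\phi)$, and the algorithm's gain has mean $\Gamma(\pi_t)$.

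The output $f$ draws $t$ uniformly and predicts with $H^{\pi_t}$. Let $\bar\Gamma$ be the average of the $\Gamma(\pi_t)$. By Fact A.3, Azuma's inequality and a union bound, with probability at least $1-\delta$,
$$\max_\phi\mathrm{viol}(f,\phi)\le\bar\Gamma+\alpha.$$
Every advantage is therefore at most $6\alpha\le\varepsilon$. The zero test shows that $\bar\Gamma\ge-\alpha$. Averaging (5) over $t$ then gives $\|f-f^\circ\|^2\le24\lambda\le\rho/4$. ∎

## E Algorithms and Deferred Proofs from Section 5

For a random predictor $p$ with independent copy $p'$, write
$$\mathrm{Var}(p)=\mathbb E\|p-\mathbb Ep\|^2=\tfrac12\mathbb E\|p-p'\|^2.$$

### E.1 Polynomially Many Runs

*Proof of Theorem 5.1(1).* For $u\in\mathcal U$, let $\hat c_u$ best respond to a uniformly chosen member of $F_1,\dots,F_B$. Apply Theorems 4.4 and 4.5(1) to the challenges $(u,\hat c_u)$. Use $\rho/10$ in place of $\rho$, and total failure probability $\min\{\delta,\rho/10\}$. This gives the claimed utilities. If $\hat f^\circ$ is the center for these challenges, it also gives
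$$\mathbb E\|f-\hat f^\circ\|^2\le\rho/40+\rho/10=\rho/8.$$

It remains to show that $\hat f^\circ$ is concentrated. Let $c_u$ be the randomized policy that best responds to a fresh run of the pipeline. The center $f^\circ$ for the challenges $(u,c_u)$ is not random. Put
$$e(x)=\max_u|s(x,c_u)-s(x,\hat c_u)|,\qquad \beta=\|e\|/\alpha.$$
For fixed $u$ and $x$, the difference is a centered average of $B$ independent vectors from a set of diameter at most one. Its norm has mean at most $B^{-1/2}$ and bounded differences $1/B$. McDiarmid's inequality and a union bound give $\mathbb E\,e(x)^2=O(\log N/B)$. Hence $\mathbb E\beta^2=O(\log N/(\alpha^2B))$.

Completing the square shows that the concession for $(u,c)$ is the proximal map on $\mathcal Y$ of $\eta\max_au(x,a,\cdot)$, evaluated at $f(x)+\eta s(x,c)$. That map does not depend on $c$. It is non-expansive on $\mathbb R^m$, by the proof of Lemma 4.1(2).

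Exchanging $c_u$ and $\hat c_u$ throughout an ensemble therefore gives a twin in the other class, with the same $w$. By induction on the construction, the twins differ at $x$ by at most $w\ell\eta\,e(x)=\lambda w\,e(x)/\alpha$. When $\lambda w\le1$, they are within distance $\beta$, and their objectives are within $2\beta$.

Both infima are approached with $\lambda w\le1$, so they differ by at most $2\beta$. The twins of a minimizing sequence for one class thus have limiting excess objective at most $4\beta$ in the other. By Lemma D.1,
$$\|\hat f^\circ-f^\circ\|\le\beta+2\sqrt\beta.$$
For a suitable $B=O(\log N/(\varepsilon\rho)^2)$, this gives $\mathbb E\|\hat f^\circ-f^\circ\|^2\le2\mathbb E\beta^2+8\mathbb E\beta\le\rho/8$. Finally,
$$2\,\mathrm{Var}(f)\le2\,\mathbb E\|f-f^\circ\|^2\le4(\rho/8+\rho/8)=\rho.\qquad∎$$

### E.2 An Efficient Algorithm for Fixed Disagreement

**Lemma E.1.** *Fix $u$, a predictor $f$ and $\theta\in(0,1]$. Define the test*
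$$\psi_u(x,v)=s\big(x,b_u(x,f(x))\big)-s\big(x,b_u(x,(1-\theta)f(x)+\theta v)\big).$$
*Then every predictor $q$ satisfies $V_u((1-\theta)f+\theta q)\ge V_u(f)-\mathrm{viol}(q,\psi_u)$.*

*Proof.* Fix $x$. Let $\Delta(z)$ be the utility of the new action minus that of the old action, at outcome $z$. It is affine, with slope $-\psi_u(x,q(x))$.

Both actions are best responses, so $\Delta(f(x))\le0$ and $\Delta((1-\theta)f(x)+\theta q(x))\ge0$. Hence $\Delta(q(x))\ge0$, and
$$\Delta(y)\ge-\langle\psi_u(x,q(x)),\,y-q(x)\rangle.$$
Take expectations. ∎

**Algorithm 2 (Tower).** Let $R=\lceil6/\rho\rceil$. Tower$(0)$ runs the pipeline once to get $F$ and returns $(F,F)$. For $j\ge1$, Tower$(j)$ proceeds as follows.

1. Call Tower$(j-1)$ twice, independently, to get $(f,p)$ and $(f',p')$.
2. Form the tests $\psi_u$, $u\in\mathcal U$, for $f$ and $\theta=1/(j+1)$.
3. Run Repair on these tests from $(p+p')/2$, with $\eta=\alpha=\varepsilon/(4R)$ and failure probability $\delta/R$. Call the result $q$.
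4. Return $((1-\theta)f+\theta q,\ q)$.

The learner outputs the first component of Tower$(R)$.

*Proof of Theorem 5.1(2).* Follow the first recursive call at every level, and write $(f_j,p_j)$ for the output at level $j$. Then $f_0=p_0=F_1$ and $f_R=\frac1{R+1}\sum_{j=0}^Rp_j$.

With probability at least $1-\delta$, all $R$ repairs on this path succeed. By Lemmas D.4 and E.1, each level then lowers each $V_u$ by at most $\varepsilon/R$. This proves the utility guarantee.

A successful repair does not increase the loss, and a failed one increases it by at most one. By (1),
$$\mathbb EL(p_j)\le\mathbb EL(p_{j-1})-\tfrac12\mathrm{Var}(p_{j-1})+\delta/R.$$
Summing gives $\sum_{j<R}\mathrm{Var}(p_j)\le2(1+\delta)\le5/2$. Also $\mathrm{Var}(p_R)\le1/2$. Variance is convex, whatever the dependence among the $p_j$, so
$$2\,\mathrm{Var}(f_R)\le\frac2{R+1}\sum_{j=0}^R\mathrm{Var}(p_j)\le\frac6{R+1}\le\rho.$$

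There are $2^R$ pipeline runs and $2^R-1$ repairs. Each repair has $O(R^2/\varepsilon^2)$ rounds, and each round evaluates $N$ tests on one batch. A predictor is evaluated by replaying its stored patches up the tree. The sample and time bounds follow. ∎

## F Deferred Proofs from Section 6

*Proof of Theorem 6.1.* With label $j$ encoded as $e_j/\sqrt2$, the utility $U_\theta/\sqrt2$ has slope $(U_\theta(x,a,j))_j$. For $a\ne a'$ and $\theta\in\mathcal N$, the two slopes differ in norm by at most
$$\sum_{g,j}\big(|\theta_{g,a,j}|+|\theta_{g,a',j}|\big)\le1.$$
So Definition 2.1 holds. Note also that the expected value of $U_\theta$ under any policy $b$ is $\langle\theta,\Theta(b)\rangle$.

Fix any $\theta$ with $\|\theta\|_1=1$. We sparsify it by Maurey's sampling argument. Draw $d$ coordinates independently with probabilities $|\theta_{g,a,j}|$, and let $\theta'\in\mathcal N$ be the average of the corresponding signed basis vectors. Then $\mathbb E\theta'=\theta$. For each $x$ and $j$,
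$$\mathbb E_{\theta'}\max_a|U_{\theta'}(x,a,j)-U_\theta(x,a,j)|^2\le\sum_a\mathrm{Var}\big(U_{\theta'}(x,a,j)\big)\le\frac1d\sum_{a,g}|\theta_{g,a,j}|\le\varepsilon^2.$$
Averaging over $\mathcal D$ shows that some $\theta'\in\mathcal N$ satisfies $|\langle\theta-\theta',\Theta(b)\rangle|\le\varepsilon$ for all policies $b$ at once.

Let $b'$ be the best response to $f$ for this $\theta'$. Advantages are linear in the challenger's policy, so $\langle\theta',\Theta(c)-\Theta(b')\rangle\le\sqrt2\,\varepsilon$ for every $c\in\Delta\mathcal C$. Hence
$$\langle\theta,\Theta(c)-\Theta(b')\rangle\le(2+\sqrt2)\varepsilon\le4\varepsilon.$$
By scaling, such a best response exists whenever $\|\theta\|_1\le1$. The minimax theorem now gives
$$\min_{\bar b}\|\Theta(c)-\Theta(\bar b)\|_\infty=\max_{\|\theta\|_1\le1}\ \min_{\bar b}\ \langle\theta,\Theta(c)-\Theta(\bar b)\rangle\le4\varepsilon.\qquad∎$$

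*Proof of Corollary 6.2.* The error is a sum of two entries of $\Theta$. Each of the four fairness metrics has the form $\max_g|A_g-\beta_gA_{\mathcal X}|$. Here $A_g$ is a sum of at most two entries for group $g$, and $\beta_g\in[0,1]$ does not depend on the classifier. Each entry changes by at most $4\varepsilon$, which gives both bounds. ∎
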